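# A Sharp Comparison between Empirical Bayes Variable Selection and the LASSO under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical Bayes formulation of Yuan and Lin (2005) for variable selection in normal linear models, with their calibration $w=1$ and a given error variance. Its connection with the LASSO was proved asymptotically, for orthogonal designs and a tuning parameter $\lambda=o(\sqrt n)$. We give a finite sample theorem for every design, every response and every $\lambda>0$. If the LASSO selects $k$ linearly independent predictors, then some subset of them has at least $\kappa_\infty^k$ times the highest posterior probability, where $\kappa_\infty\approx0.7669$. No larger constant is possible. The squared distance between the fitted values of a highest posterior model and those of the LASSO is at most $0.531k$ times the error variance. The LASSO model itself can be arbitrarily far from optimal in posterior probability, but a simple backward elimination always attains the factor $0.647^k$.

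**Key Words:** Model selection; LASSO; Highest posterior model; Laplace approximation; Log-concavity.

## 1 Introduction

Suppose that a response vector $Y\in\mathbb R^n$ is related to predictors $x_1,\dots,x_p$, the columns of $X$, by

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

and that we wish to decide which predictors to keep. A Bayesian solution reports the subset with the highest posterior probability (George and McCulloch, 1993; George and Foster, 2000), which calls for a search through $2^p$ candidates. The LASSO (Tibshirani, 1996) reports the support of

$$\hat\beta\in\arg\min_\beta\left(\|Y-X\beta\|^2+\lambda\|\beta\|_1\right), \tag{1.2}$$

which calls for one convex minimization.

Yuan and Lin (2005) linked the two. They introduced a prior under which a Laplace approximation to the posterior model probability is maximized by the LASSO model. Their Theorem 4.1 justifies this when $X'X=(n-1)I_p$. It shows that a model whose penalized fit has a zero coefficient is never the most probable. It also shows that the approximation is asymptotically exact for all other models if $\lambda=o(\sqrt n)$.

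Both assumptions are restrictive. Orthogonality excludes $p>n$. And under orthogonal design with $\lambda=o(\sqrt n)$, the LASSO keeps any given irrelevant predictor with probability tending to one.

Later work has treated related questions. Hans (2010) computed marginal likelihoods under double exponential priors for models of moderate size. Zhou, Armagan and Dunson (2012) used Laplace approximations to tune other penalties, and Michoel (2018) developed a stationary phase approximation for the Bayesian LASSO. Castillo, Schmidt-Hieber and van der Vaart (2015) obtained contraction rates for priors that mix point masses with double exponential densities. Dalalyan, Grappin and Paris (2018) bounded the risk of tempered posterior means under a double exponential prior. To our knowledge, no finite sample bound has related the highest posterior model of Yuan and Lin to the LASSO for general designs.

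In this paper we prove such a bound and find its best constant. Under their calibration of the prior, restricting the search to subsets of a full rank LASSO model loses at most a factor $\kappa_\infty\approx 0.7669$ per selected variable. The factor moves to one as $\lambda$ becomes small relative to the precision of the selected coefficients. No condition on $X$, $Y$, $n$, $p$ or $\lambda$ is needed. We also show that two parts of the orthogonal picture fail for correlated designs: the LASSO model itself need not be nearly optimal, and the most probable model can have a zero coefficient.

Section 2 recalls the hierarchical model. Section 3 extends both parts of the theorem of Yuan and Lin beyond orthogonal designs. Section 4 contains the main theorem and its sharpness. An algorithm is given in Section 5, and Section 6 is a summary. Proofs are in the appendices.

## 2 The Hierarchical Model

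We identify a model with a subset $\gamma\subseteq\{1,\dots,p\}$. In the formulation of Yuan and Lin (2005),

$$P(\gamma)\propto q^{|\gamma|}(1-q)^{p-|\gamma|}\sqrt{\det(X_\gamma'X_\gamma)}.$$

Given $\gamma$, the coefficients outside $\gamma$ vanish, and those in $\gamma$ are independent with density $(\tau/2)e^{-\tau|x|}$. Subsets with linearly dependent columns have prior probability zero, so from now on a *model* always has full column rank. Put

$$\lambda=2\sigma^2\tau,\qquad w=\frac{q}{1-q}\,\frac{\tau}{2}\sqrt{2\pi\sigma^2},\qquad L(\beta)=\frac{\|Y-X\beta\|^2+\lambda\|\beta\|_1}{2\sigma^2}.$$

As in their theorem, we assume $w=1$ throughout. Then $P(\gamma|Y)=C(Y)M(\gamma)$, where $C(Y)$ is free of $\gamma$ and

$$M(\gamma)=\frac{\sqrt{\det(X_\gamma'X_\gamma)}}{(2\pi\sigma^2)^{|\gamma|/2}}\int e^{-L(\beta)}\,d\beta_\gamma. \tag{2.1}$$

The integral is over vectors supported in $\gamma$, and $M(\emptyset)=e^{-L(0)}$.

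Our inequalities are deterministic, so they also hold when estimates of $\lambda$ and $\sigma^2$ are plugged in. They do not require standardized predictors. Our examples are nevertheless standardized, with centered columns of squared norm $n-1$. For such designs we write

$$a=\frac{\lambda}{2\sigma\sqrt{n-1}}.$$

## 3 Posterior Analysis

Let $\beta^\gamma$ minimize $L$ among vectors supported in $\gamma$. Following Yuan and Lin, call $\gamma$ *regular* if $\beta_j^\gamma\ne0$ for all $j\in\gamma$, and *nonregular* otherwise. The ratio of $M(\gamma)$ to its Laplace approximation is

$$Q(\gamma)=M(\gamma)\,e^{L(\beta^\gamma)}.$$

We shall often use the following identity. Let $b$ minimize $L$ among vectors supported in a set $S$, and let $r=Y-Xb$. The optimality conditions are $|x_j'r|\le\sigma^2\tau$ for $j\in S$, with $x_j'r=\sigma^2\tau\,\mathrm{sign}(b_j)$ if $b_j\neq0$. Hence for $\beta$ supported in $S$,

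$$L(\beta)-L(b)=\frac{\|X(\beta-b)\|^2}{2\sigma^2}+\sum_{j\in S}\left(\tau|\beta_j|-\frac{\beta_j\,x_j'r}{\sigma^2}\right). \tag{3.1}$$

Each summand is nonnegative. If $b_j\ne0$, it equals $2\tau(\mathrm{sign}(b_j)\beta_j)_-$, where $t_-=\max(-t,0)$. Substituting (3.1) into (2.1) gives

$$Q(\gamma)\le1\quad\text{for every model }\gamma. \tag{3.2}$$

For $j\in\gamma$, define the standard error, the standardized penalty and the standardized coefficient by

$$s_j(\gamma)=\sigma\sqrt{[(X_\gamma'X_\gamma)^{-1}]_{jj}},\qquad \alpha_j(\gamma)=\tau s_j(\gamma),\qquad t_j(\gamma)=\frac{|\beta_j^\gamma|}{s_j(\gamma)}.$$

If $X'X=(n-1)I_p$, every $\alpha_j(\gamma)$ equals $a$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and set

$$\psi(\alpha,t)=E\,e^{-2\alpha(t+Z)_-}=\Phi(t)+e^{2\alpha t+2\alpha^2}\Phi(-t-2\alpha).$$

This is the univariate integral evaluated in Appendix A of Yuan and Lin (2005). It increases in $t$, and it decreases in $\alpha$ to the limit $\Phi(t)$.

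### 3.1 Regular Models

**Proposition 3.1** *Let $\gamma\neq\emptyset$ be regular, and write $\psi_j=\psi(\alpha_j(\gamma),t_j(\gamma))$. For any design,*

$$\prod_{j\in\gamma}(2\psi_j-1)\le Q(\gamma)\le\min_{j\in\gamma}\psi_j,$$

*and*

$$1-Q(\gamma)\le\sum_{j\in\gamma}(1-\psi_j)\le\sum_{j\in\gamma}\min\{\tfrac12,\alpha_j(\gamma)\}\,e^{-t_j(\gamma)^2/2}.$$

For regular models of bounded size, the Laplace approximation is therefore asymptotically exact if and only if every $\psi_j\to1$.

### 3.2 Nonregular Models

**Proposition 3.2** *Suppose that $j\in\gamma$ and $\beta_j^\gamma=0$. Let $\rho$ be the $\ell_1$ norm of the coefficients in the least squares regression of $x_j$ on $X_{\gamma\setminus j}$. If $\rho=0$, or if $\alpha_j(\gamma)(1+2\rho)^2\le1/2$, then $P(\gamma|Y)<P(\gamma\setminus j\,|Y)$.*

Under orthogonal design we have $\rho=0$ and $1-Q(\gamma)\le|\gamma|a$ for regular $\gamma$. So these propositions contain Theorem 4.1 of Yuan and Lin.

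More generally, suppose that the design is standardized and that $X_\gamma'X_\gamma/(n-1)$ has smallest eigenvalue at least a fixed $\delta>0$. Then $\alpha_j(\gamma)\le a/\sqrt\delta$ and $\rho^2\le|\gamma|/\delta$. Both conclusions of that theorem then hold asymptotically, uniformly in $Y$, provided $|\gamma|\lambda=o(\sigma\sqrt n)$. We next remove all such conditions.

## 4 Connection with the LASSO under Arbitrary Design

For $\alpha>0$, let $c(\alpha)$ be the unique positive root of $\psi(\alpha,t)=e^{-t^2/2}$, and put

$$\kappa(\alpha)=e^{-c(\alpha)^2/2}=\min_{t\ge0}\max\{\psi(\alpha,t),\,e^{-t^2/2}\}.$$

As $\alpha\to\infty$, $c(\alpha)$ increases to the root $c_\infty\approx0.7286$ of $\Phi(t)=e^{-t^2/2}$, and $\kappa(\alpha)$ decreases to

$$\kappa_\infty=\Phi(c_\infty)\approx0.7669.$$

Jensen's inequality gives $\kappa(\alpha)\ge\psi(\alpha,0)\ge e^{-\alpha\sqrt{2/\pi}}$. Therefore

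$$\kappa(\alpha)\ge\max\{\kappa_\infty,\,e^{-0.8\alpha}\},\qquad c(\alpha)^2\le\min\{0.531,\,1.6\alpha\}. \tag{4.1}$$

Problem (1.2) always has a solution whose selected columns are linearly independent (see Tibshirani, 2013). In particular, the solution has this property whenever it is unique.

**Theorem 4.1** *Suppose that $w=1$, and let $X$, $Y$, $\lambda>0$ and $\sigma^2>0$ be arbitrary. Let $\hat\beta$ be a LASSO solution whose support $\hat\gamma$ has linearly independent columns. Write $k=|\hat\gamma|$ and $\alpha_j=\alpha_j(\hat\gamma)$.*

*(i) We have*

$$e^{-L(\hat\beta)}\prod_{j\in\hat\gamma}\kappa(\alpha_j)\ \le\ \max_{\gamma\subseteq\hat\gamma}M(\gamma)\ \le\ \max_\gamma M(\gamma)\ \le\ e^{-L(\hat\beta)}. \tag{4.2}$$

*Consequently*

$$\frac{\max_{\gamma\subseteq\hat\gamma}P(\gamma|Y)}{\max_\gamma P(\gamma|Y)}\ \ge\ \prod_{j\in\hat\gamma}\kappa(\alpha_j)\ \ge\ \kappa_\infty^{\,k}. \tag{4.3}$$

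*(ii) Let $\tilde\gamma$ be any model with the highest posterior probability. Let $\tilde\beta$ be either the posterior mode or the posterior mean of $\beta$ given $\tilde\gamma$. Then*

$$\|X\tilde\beta-X\hat\beta\|^2\le\sigma^2\sum_{j\in\hat\gamma}c(\alpha_j)^2\le0.531\,\sigma^2k. \tag{4.4}$$

The number of candidate predictors does not appear in these bounds. If $\sum_j\alpha_j\to0$, then by (4.1) the ratio in (4.3) tends to one.

Part (ii) transfers prediction bounds from the LASSO to the exact Bayesian procedure. Suppose, for instance, that the truth has $s_0$ nonzero coefficients and the LASSO selects $O(s_0)$ variables. The two fits then differ by $O(\sigma^2s_0)$ in squared norm. This is smaller by a logarithmic factor than the usual bound $\sigma^2s_0\log p$ on the error of the LASSO (Bickel, Ritov and Tsybakov, 2009).

The next theorem shows that the constants are best possible, and that orthogonal selected predictors are already the worst case.

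**Theorem 4.2** *Suppose that $w=1$, and fix $n$, $\lambda$ and $\sigma^2$. All designs below are standardized and have full column rank.*

*(i) For every orthogonal design and every $k\le p$, there is a $Y$ with $|\hat\gamma|=k$ for which the first inequality in (4.2) is an equality. For a suitable highest posterior model, so is the first inequality in (4.4).*

*(ii) For $1\le k\le n-2$, there is a sequence of datasets with $p=k+1$ in which the LASSO selects $k$ orthogonal predictors and*

$$\limsup\ \frac{\max_{\gamma\subseteq\hat\gamma}P(\gamma|Y)}{\max_\gamma P(\gamma|Y)}\le\frac{\kappa(a)^k}{\Phi(c(a)\sqrt k)}.$$

*(iii) If $n\ge5$ and $a$ exceeds an absolute constant, there is a dataset with $p=4$ in which every highest posterior model is nonregular.*

*(iv) If $n\ge3$, there are datasets with $p=2$ for which $P(\hat\gamma|Y)/\max_\gamma P(\gamma|Y)$ is arbitrarily small.*

By (ii), the first inequality in (4.3) is exact up to a factor $1+o(1)$ as $k\to\infty$, for each value of $a$. Taking $a$ large shows that $\kappa_\infty$ cannot be increased. By (iii), Proposition 3.2 needs some condition. By (iv), passing to submodels of $\hat\gamma$ in Theorem 4.1 is unavoidable.

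## 5 Computation

The proof of Theorem 4.1 chooses a submodel by means of multivariate integrals. A slightly smaller constant can be reached without any integration.

Fix $t_0>0$ and start from $\gamma=\hat\gamma$. While $\gamma\ne\emptyset$ and $\min_{j\in\gamma}t_j(\gamma)<t_0$, delete an index $j$ attaining the minimum, and update

$$\beta^{\gamma\setminus j}=\beta^\gamma-\frac{\beta_j^\gamma}{\Sigma_{jj}}\,\Sigma_{\cdot j},\qquad \Sigma=(X_\gamma'X_\gamma)^{-1}. \tag{5.1}$$

Call the final model $\gamma^\circ$. With rank one updates of $\Sigma$, this takes $O(nk^2)$ operations once the LASSO has been computed.

**Proposition 5.1** *In the setting of Theorem 4.1 with $k\ge1$, the update (5.1) is valid at every step, and $\gamma^\circ$ is regular. With $\bar\alpha=\max_{j\in\hat\gamma}\alpha_j$,*

$$P(\gamma^\circ|Y)\ \ge\ \left[\min\{e^{-t_0^2/2},\ 2\psi(\bar\alpha,t_0)-1\}\right]^k\max_\gamma P(\gamma|Y).$$

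*For $t_0=0.93$, the factor is at least $0.647^k$.*

## 6 Summary

Under the prior of Yuan and Lin with $w=1$, we have compared the highest posterior model with the LASSO for all designs, sample sizes and tuning parameters. A LASSO model with $k$ linearly independent predictors always contains a submodel whose posterior probability is within the sharp factor $\kappa_\infty^k$ of the highest. The fitted values of the two procedures differ by at most $0.531\sigma^2k$ in squared norm. Backward elimination attains the factor $0.647^k$. We have not shown that the sharp factor can be attained by an equally fast algorithm.

## Appendix A – Proof of Theorem 4.1

In all appendices we take $\sigma=1$. This amounts to dividing $X$ and $Y$ by $\sigma$ and $\lambda$ by $\sigma^2$, which leaves $\tau$, $L$, $M$ and $s_j$ unchanged.

For a Euclidean space $F$, let $m_F$ be Lebesgue measure multiplied by $(2\pi)^{-\dim F/2}$. It is the unit point mass if $F=\{0\}$. Call $f$ *admissible* on $F$ if

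$$f(z)=\exp\{-\|z\|^2/2-V(z)\}$$

for a finite convex function $V$. Such an $f$ is positive, continuous and bounded by a multiple of $e^{-\|z\|^2/4}$. Its *mass* is $\int_F f\,dm_F$, and its *barycenter* is the mean of the probability measure proportional to $f\,dm_F$.

Admissibility is preserved by restriction to a linear subspace and by multiplication by a positive log-concave function. Prékopa's (1973) theorem states that marginals of log-concave functions are log-concave. It implies that for a subspace $H\subseteq F$, the function $v\mapsto\int_Hf(h+v)\,dm_H(h)$ is admissible on $H^\perp$.

The proof keeps or deletes predictors successively. The first lemma bounds the cost of each decision. Inequality (A.2) in its proof is the one-dimensional case of the isoperimetric inequality of Bakry and Ledoux (1996).

**Lemma A.1** *Let the real random variable $T$ have an admissible Lebesgue density $f$, and let $c>0$.*

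*(a) If $P(T\ge0)\ge\Phi(c)$, then $E\,e^{-2\alpha T_-}\ge\psi(\alpha,c)$ for all $\alpha>0$.*

*(b) If $P(T\ge0)<\Phi(c)$ and $ET\ge0$, then $f(0)\ge\phi(c)$.*

*Proof.* For each $t$, a supporting line of $V$ at $t$ gives a number $b$ such that

$$f(t+u)\le f(t)\,e^{bu-u^2/2}\quad\text{for all }u. \tag{A.1}$$

Define $y(t)$ by $P(T\ge t)=\Phi(y(t))$. Integrating (A.1) over $u>0$ and over $u<0$,

$$\Phi(y(t))\le f(t)\frac{\Phi(b)}{\phi(b)},\qquad \Phi(-y(t))\le f(t)\frac{\Phi(-b)}{\phi(-b)}.$$

The ratio $\Phi/\phi$ is increasing. Using the first inequality if $b\le y(t)$, and the second otherwise, we get

$$f(t)\ge\phi(y(t)). \tag{A.2}$$

(a) By (A.2), $y'=-f/\phi(y)\le-1$. Since $y(0)\ge c$, we have $y(-u)\ge c+u$ for $u\geq0$. That is, $P(T<-u)\le P(c+Z<-u)$. So $T_-$ is stochastically no larger than $(c+Z)_-$, which gives the claim.

(b) There is a $t_1<0$ with $y(t_1)=c$, and $f(t_1)\ge\phi(c)$ by (A.2). At $t_2=ET\ge0$, Jensen's inequality and (A.1) give

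$$1\le E\,e^{-b(T-t_2)}\le\sqrt{2\pi}\,f(t_2).$$

Thus $f(t_2)\ge\phi(0)\geq\phi(c)$. Since $f$ is log-concave and $0\in[t_1,t_2]$, it follows that $f(0)\ge\phi(c)$. ■

With correlated predictors, a decision about one coefficient can push the others to the wrong sign. To control this we follow the quantity

$$\Lambda_F(f;x)=\inf_{\theta\in F}\int_Ff(z)\,e^{\langle\theta,z-x\rangle}\,dm_F(z),\qquad x\in F,$$

whose negative logarithm is the classical Cramér transform. It has three immediate properties.

- It is nondecreasing in $f$.
- It is at most the mass of $f$. By Jensen's inequality, it equals the mass when $x$ is the barycenter.
- Its upper level sets in $x$ are convex, because the logarithm of each integral is affine in $x$.

**Lemma A.2** *If $f$ is admissible on $F$, $H\subseteq F$ is a subspace and $x\in H$, then $\Lambda_H(f;x)\ge\Lambda_F(f;x)$.*

*Proof.* Fix $\theta\in H$. The function

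$$U(v)=\int_Hf(h+v)\,e^{\langle\theta,h-x\rangle}\,dm_H(h)$$

is admissible on $H^\perp$. Taking a supporting hyperplane at $0$, we find $\xi\in H^\perp$ with $U(v)e^{\langle\xi,v\rangle}\le U(0)e^{-\|v\|^2/2}$ for all $v$. Integration with respect to $m_{H^\perp}$ gives

$$\Lambda_F(f;x)\le\int_Ff(z)\,e^{\langle\theta+\xi,z-x\rangle}\,dm_F(z)\le U(0).$$

Now take the infimum over $\theta\in H$. ■

The next lemma is the main step. Its Case 3 uses the variational argument behind Dupin's theorem on barycenters of minimal cuts (see Nagy, Schütt and Werner, 2019), applied here over a cone of directions. Put $g(t)=e^{-2\tau t_-}$. This function is log-concave, $0<g\le1$, and $g(0)=1$.

**Lemma A.3** *Let $f$ be admissible on $F$. Let $\ell_j$, $j\in R$, be linearly independent linear functionals on $F$, and let $\alpha_j\ge\tau\|\ell_j\|$. Write*

$$K=\{z:\ell_j(z)\ge0\text{ for all }j\in R\},\qquad F_D=\{z:\ell_j(z)=0\text{ for all }j\in D\}.$$

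*For every $x\in K$ there is a $D\subseteq R$ such that*

$$\int_{F_D}f\prod_{j\in R}g(\ell_j)\,dm_{F_D}\ \ge\ \Lambda_F(f;x)\prod_{j\in R}\kappa(\alpha_j). \tag{A.3}$$

*Proof.* We use induction on $|R|$. For $R=\emptyset$, (A.3) says that $\Lambda_F$ is at most the mass.

Let $R\ne\emptyset$, and choose $i\in R$ with the smallest $\alpha_i$. Write $c=c(\alpha_i)$ and $\kappa=\kappa(\alpha_i)$, so that $\kappa\ge\kappa(\alpha_j)$ for all $j\in R$. Let $\Lambda_0=\Lambda_F(f;x)$, let $A\ge\Lambda_0$ be the mass of $f$, and let $d\nu=A^{-1}f\,dm_F$.

We first note that it is enough to find

$$J\subseteq R,\ J\neq\emptyset,\quad\text{and}\quad y\in K\cap F_J\quad\text{with}\quad\Lambda_{F_J}(f;y)\ge\kappa\Lambda_0. \tag{A.4}$$

Indeed, the restrictions to $F_J$ of the $\ell_j$ with $j\in R\setminus J$ are linearly independent, and restriction does not increase their norms. The induction hypothesis on $F_J$ at $y$ gives a set $D'\subseteq R\setminus J$. Then $D=J\cup D'$ satisfies (A.3), because $g(0)=1$ and $\kappa\ge\prod_{j\in J}\kappa(\alpha_j)$.

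Consider the convex set

$$B=\{y\in F:\Lambda_F(f;y)\ge\kappa\Lambda_0\},$$

which contains $x$ and the barycenter of $f$.

*Case 1: $B\not\subseteq K$.* Join $x$ to a point of $B\setminus K$. On this segment $\min_j\ell_j$ passes from a nonnegative to a negative value. So $B$ contains a point $y\in K$ with $\ell_j(y)=0$ for some $j$. By Lemma A.2, (A.4) holds with $J=\{j\}$.

*Case 2: $B\subseteq K$ and $\nu(\ell_i\ge0)\ge\Phi(c)$.* Let $f_1=f\,g(\ell_i)$, which is admissible. Under $\nu$, the variable $T=\ell_i/\|\ell_i\|$ has an admissible density, and $g(\ell_i)\ge e^{-2\alpha_iT_-}$. By Lemma A.1(a), the mass of $f_1$ is at least $A\psi(\alpha_i,c)=\kappa A$. If $y$ is the barycenter of $f_1$, then

$$\Lambda_F(f;y)\ge\Lambda_F(f_1;y)\ge\kappa A\ge\kappa\Lambda_0.$$

Hence $y\in B\subseteq K$. The induction hypothesis for $f_1$, $R\setminus\{i\}$ and $y$ gives (A.3).

*Case 3: $B\subseteq K$ and $\nu(\ell_i\ge0)<\Phi(c)$.* Minimize $\Psi(\ell)=\nu(\ell\ge0)$ over the functionals $\ell=\sum_j\eta_j\ell_j$ with $\eta\ge0$, $\eta\ne0$. These functionals are nonzero, so $\Psi$ is continuous in $\eta$. It is also invariant under positive scaling, so the minimum is attained. Scale a minimizer so that $\ell=\langle e,\cdot\rangle$ with $\|e\|=1$. Let $H=e^\perp$, and let $y$ be the barycenter of the restriction of $f$ to $H$.

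We claim that $y\in K$. Fix $j\in R$. For $h\in H$ and small $\varepsilon>0$, the inequality $(\ell+\varepsilon\ell_j)(h+te)\ge0$ is equivalent to

$$t\ge t_\varepsilon(h)=-\frac{\varepsilon\ell_j(h)}{1+\varepsilon\ell_j(e)}.$$

By minimality,

$$0\le\frac{\Psi(\ell+\varepsilon\ell_j)-\Psi(\ell)}{\varepsilon}=\frac1{A\sqrt{2\pi}}\int_H\frac1\varepsilon\int_{t_\varepsilon(h)}^0f(h+te)\,dt\,dm_H(h).$$

The integrand on $H$ is dominated by a multiple of $|\ell_j(h)|e^{-\|h\|^2/4}$, and it converges to $\ell_j(h)f(h)$ as $\varepsilon\downarrow0$. Therefore $\ell_j(y)\ge0$, as claimed.

Since $\sum_j\eta_j\ell_j(y)=\ell(y)=0$, we also have $\ell_j(y)=0$ for every $j$ in the nonempty set $J=\{j:\eta_j>0\}$. Thus $y\in K\cap F_J$, and $F_J\subseteq H$.

Under $\nu$, the variable $T=\ell$ satisfies $P(T\ge0)\le\Psi(\ell_i)<\Phi(c)$. It satisfies $ET\ge0$, because the barycenter of $f$ lies in $B\subseteq K$. Its density at zero is $(A\sqrt{2\pi})^{-1}\int_Hf\,dm_H$. Lemma A.2 and Lemma A.1(b) now give

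$$\Lambda_{F_J}(f;y)\ge\Lambda_H(f;y)=\int_Hf\,dm_H\ge Ae^{-c^2/2}\ge\kappa\Lambda_0.$$

This is (A.4). ■

*Proof of Theorem 4.1.* Let $E_\gamma$ be the column space of $X_\gamma$. The substitution $z=X_\gamma\beta_\gamma$ absorbs the determinant in (2.1), so that

$$M(\gamma)=\int_{E_\gamma}e^{-L}\,dm_{E_\gamma}. \tag{A.5}$$

Write $\hat z=X\hat\beta$ and $\hat\kappa=\prod_{j\in\hat\gamma}\kappa(\alpha_j)$.

(i) The last inequality in (4.2) follows from (3.2) and $L(\beta^\gamma)\ge L(\hat\beta)$. The middle one is trivial.

For the first, change the signs of columns so that $\hat\beta_j>0$ on $\hat\gamma$. Let $F=E_{\hat\gamma}$, and define $\ell_j$ on $F$ by $z=\sum_{j\in\hat\gamma}\ell_j(z)x_j$. Then $\|\ell_j\|=s_j(\hat\gamma)$ and $F_D=E_{\hat\gamma\setminus D}$. Let $f(z)=e^{-\|z-\hat z\|^2/2}$. By (3.1) and (A.5),

$$M(\hat\gamma\setminus D)\,e^{L(\hat\beta)}=\int_{F_D}f\prod_{j\in\hat\gamma}g(\ell_j)\,dm_{F_D}.$$

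The function $f$ has mass one and barycenter $\hat z\in K$, so $\Lambda_F(f;\hat z)=1$. By Lemma A.3, the right side is at least $\hat\kappa$ for some $D$. This proves (4.2), and (4.3) follows with (4.1).

(ii) Put $\theta=X\tilde\beta-\hat z$. Since $-2\log\hat\kappa=\sum_jc(\alpha_j)^2$, it suffices to show that $e^{\|\theta\|^2/2}\le1/\hat\kappa$. By (3.1) with $S=\{1,\dots,p\}$,

$$L(\beta)\ge L(\hat\beta)+\tfrac12\|X\beta-\hat z\|^2\quad\text{for all }\beta. \tag{A.6}$$

If $\tilde\beta$ is the mode $\beta^{\tilde\gamma}$, then part (i), (3.2) and (A.6) give

$$\hat\kappa\,e^{-L(\hat\beta)}\le M(\tilde\gamma)\le e^{-L(\tilde\beta)}\le e^{-L(\hat\beta)-\|\theta\|^2/2}.$$

If $\tilde\beta$ is the mean, then Jensen's inequality, (A.5), (A.6) and part (i) give

$$e^{\|\theta\|^2}\le E\big[e^{\langle\theta,X\beta-\hat z\rangle}\,\big|\,\tilde\gamma,Y\big]\le\frac{e^{\|\theta\|^2/2}}{\hat\kappa}\int_{E_{\tilde\gamma}}e^{-\|z-\hat z-\theta\|^2/2}\,dm_{E_{\tilde\gamma}}(z)\le\frac{e^{\|\theta\|^2/2}}{\hat\kappa}.$$

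The required bound follows in both cases. ■

## Appendix B – Proof of Theorem 4.2

*Proof.* After rescaling $\beta$, we may assume that the columns have unit norm and $L(\beta)=\frac12\|Y-X\beta\|^2+a\|\beta\|_1$. This does not change $M$. Write $c=c(a)$ and $\kappa=\kappa(a)$.

(i) Take $Y=(a+c)\sum_{j\le k}x_j$. Then $\hat\beta_j=c$ for $j\le k$, and $\hat\beta_j=0$ otherwise. By (3.1), every $\gamma\subseteq\hat\gamma$ satisfies

$$M(\gamma)\,e^{L(\hat\beta)}=\psi(a,c)^{|\gamma|}\,e^{-(k-|\gamma|)c^2/2}=\kappa^k. \tag{B.1}$$

This is equality in (4.2). By Proposition 3.2, a model containing an index $j>k$ is improved by deleting it. Hence the empty model has the highest posterior probability. For that model, both sides of the first inequality in (4.4) equal $kc^2$.

For (ii) and (iii), take centered orthonormal vectors $e_1,\dots,e_{k+1}$, and put $u=k^{-1/2}\sum_{j\le k}e_j$. For small $\varepsilon>0$, let

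$$x_j=e_j\quad(1\le j\le k),\qquad x_0=\pm\sqrt{1-\varepsilon^2}\,u+\varepsilon e_{k+1}.$$

Let $r=a\sqrt k\,u+Ne_{k+1}$, with $N$ chosen so that $x_0'r=a-\varepsilon^2$. Put $\hat z=c\sqrt k\,u$ and $Y=\hat z+r$.

The optimality conditions show that $\hat\beta_0=0$ and $\hat\beta_j=c$ for $1\le j\le k$, and (B.1) still holds. For $\beta\ge0$, (3.1) becomes

$$L(\beta)-L(\hat\beta)=\tfrac12\|X\beta-\hat z\|^2+\varepsilon^2\beta_0. \tag{B.2}$$

(ii) Take the plus sign. By (B.2), as $\varepsilon\to0$,

$$M(\{0\})\,e^{L(\hat\beta)}\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-\|tx_0-\hat z\|^2/2-\varepsilon^2t}\,dt\ \longrightarrow\ \Phi(c\sqrt k).$$

Together with (B.1), this proves the claim.

(iii) Take the minus sign and $k=3$. Since $\kappa_\infty^3<0.46$, for large $a$ we have $\kappa^3<1/2$ and $2a>1+c\sqrt3$.

In the full model, the point $z=\sum_{j\le4}z_je_j$ has coefficients

$$\beta_0=z_4/\varepsilon,\qquad \beta_j=z_j+\beta_0\sqrt{(1-\varepsilon^2)/3}\quad(1\le j\le3).$$

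If $z_4>0$, these are all positive for small $\varepsilon$, and $\varepsilon^2\beta_0\to0$. By (A.5), (B.2) and Fatou's lemma,

$$\liminf_{\varepsilon\to0}M(\{0,1,2,3\})\,e^{L(\hat\beta)}\ge\tfrac12>\kappa^3.$$

So for small $\varepsilon$, every highest posterior model has the form $S\cup\{0\}$ with $S\subseteq\{1,2,3\}$.

Consider the coefficient vector equal to $c$ on $S$ and zero elsewhere. Its residual has inner product $a$ with each $x_j$, $j\in S$. Its inner product with $x_0$ is

$$a-\varepsilon^2-c\,(3-|S|)\sqrt{(1-\varepsilon^2)/3}\ \in[-a,a].$$

This vector is therefore $\beta^{S\cup\{0\}}$, and $S\cup\{0\}$ is nonregular.

(iv) Let $x_1,x_2$ be centered unit vectors at angle $\varepsilon$, and let $Y=\{1+a/(1+\cos\varepsilon)\}(x_1+x_2)$. Then $\hat\beta=(1,1)'$. Since $L(\beta)\ge a\|\beta\|_1$,

$$M(\hat\gamma)\le\frac{\sin\varepsilon}{2\pi}\left(\frac2a\right)^2\to0\quad\text{as }\varepsilon\to0,$$

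whereas $M(\emptyset)=e^{-\|Y\|^2/2}$ has a positive limit. ■

## Appendix C – Proofs of Propositions 3.1, 3.2 and 5.1

*Proof of Proposition 3.1.* We suppress the argument $\gamma$ of $\alpha_j$ and $t_j$. By (3.1),

$$Q(\gamma)=E\prod_{j\in\gamma}W_j,\qquad W_j=e^{-2\alpha_j(t_j+Z_j)_-},$$

where $(Z_j)$ is a centered Gaussian vector with unit variances. Since $0<W_j\le1$ and $EW_j=\psi_j$, we have $Q\le\min_j\psi_j$ and $1-Q\le\sum_j(1-\psi_j)$. Moreover, for $t\ge0$,

$$1-\psi(\alpha,t)\le\Phi(-t)\le\tfrac12e^{-t^2/2},\qquad 1-\psi(\alpha,t)\le2\alpha E(t+Z)_-\le2\alpha\phi(t)\le\alpha e^{-t^2/2}.$$

It remains to prove the product bound. Šidák's (1967) inequality states that

$$P(|Z_j|\le d_j\text{ for all }j)\ge\prod_jP(|Z_j|\le d_j)$$

for any centered Gaussian vector and any $d_j\ge0$. Integration over level sets extends it to products of nonnegative nonincreasing functions of the $|Z_j|$. Apply this to

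$$W_j^*=\exp\{-2\alpha_j\max(|Z_j|-t_j,0)\}\le W_j,$$

and note that $EW_j^*=2\psi_j-1$. ■

*Proof of Proposition 3.2.* Let $S=\gamma\setminus j$, $s=s_j(\gamma)$ and $\alpha=\tau s$. Write $x_j=X_S\zeta+v$ with $X_S'v=0$. Then $\|\zeta\|_1=\rho$, $\|v\|=1/s$ and $\det(X_\gamma'X_\gamma)=\det(X_S'X_S)/s^2$.

Let $r=Y-X\beta^\gamma$. Since $\beta_j^\gamma=0$, we have $v'Y=v'r$, so the optimality conditions give $|v'Y|\le\tau(1+\rho)$.

Substitute $\beta_S=b-u\zeta$ and $\beta_j=u$ in (2.1), and regard $b$ as a vector supported in $S$. By convexity of the $\ell_1$ norm,

$$L(\beta)\ge L(b)+\frac{u^2}{2s^2}+\tau|u|-u\,\{v'Y+\tau\zeta'\,\mathrm{sign}(b)\}.$$

The term in braces is at most $\tau d$ in absolute value, where $d=1+2\rho$. Integrating over $u$ and then over $b$ gives

$$\frac{M(\gamma)}{M(S)}\le E\left[e^{-\alpha|Z|}\cosh(d\alpha Z)\right].$$

If $\rho=0$, the quantity inside the expectation is less than one almost surely.

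If $\alpha d^2\le1/2$, then $\alpha\le1/2$ and $d^2\alpha^2/2\le\alpha/4$. The expectation is then at most

$$Ee^{-\alpha|Z|}+\left(e^{d^2\alpha^2/2}-1\right)\le\left(1-\alpha\sqrt{2/\pi}+\frac{\alpha^2}2\right)+\frac\alpha2\le1-\alpha\left(\sqrt{2/\pi}-\frac34\right)<1.\qquad■$$

*Proof of Proposition 5.1.* The two devices used here, moving to a nearby facet and applying Šidák's inequality to the rest, are familiar from discrepancy theory (Lovett and Meka, 2015; see also Bansal and Nikolov, 2026).

Change signs so that $\hat\beta\ge0$. We show by induction that at each stage $b=\beta^\gamma$ satisfies

$$b\ge0,\qquad x_l'(Y-Xb)=\tau\quad\text{for all }l\in\gamma. \tag{C.1}$$

This holds for $\gamma=\hat\gamma$. Suppose that $j$ is deleted from $\gamma$, and let $b^+$ be the right side of (5.1). Then $b_j^+=0$. Since $|\Sigma_{lj}|\le s_ls_j$ and $t_j$ is minimal,

$$b_l^+\ge s_l(t_l-t_j)\ge0\quad\text{for all }l\in\gamma.$$

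The vector $X_\gamma'X(b-b^+)$ vanishes outside coordinate $j$, so the equalities in (C.1) persist for $l\ne j$. Hence $b^+=\beta^{\gamma\setminus j}$, and (C.1) holds for $\gamma\setminus j$.

By (C.1) and $b^+\ge0$, the sum in (3.1) vanishes at $\beta=b^+$. Therefore

$$L(b^+)-L(b)=\tfrac12\|X(b^+-b)\|^2=\tfrac12t_j^2<\tfrac12t_0^2.$$

At termination $t_j(\gamma^\circ)\ge t_0>0$ for all $j\in\gamma^\circ$, so $\gamma^\circ$ is regular. Also $\alpha_j(\gamma^\circ)\le\bar\alpha$, because $1/s_j(\gamma)$ is the distance from $x_j$ to the span of the other columns of $X_\gamma$, and deletions cannot decrease it. Proposition 3.1, with $Q(\emptyset)=1$, now gives

$$M(\gamma^\circ)\ge e^{-L(\hat\beta)}\,e^{-(k-|\gamma^\circ|)t_0^2/2}\,\{2\psi(\bar\alpha,t_0)-1\}^{|\gamma^\circ|}.$$

The stated bound follows from the last inequality in (4.2). Finally $\psi\ge\Phi$, and both $2\Phi(0.93)-1$ and $e^{-0.93^2/2}$ exceed $0.647$. ■
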